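# Local convergence of SQP methods for MPECs without strict complementarity: a sharp rate for bounded multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fletcher, Leyffer, Ralph and Scholtes analysed Sequential Quadratic Programming (SQP) for the nonlinear programming form of a Mathematical Program with Equilibrium Constraints (MPEC). They assumed linear independence, strict complementarity and a QP solver that returns an independent basis. We dispense with these three assumptions. Near a strongly stationary point with unique MPEC multipliers and a second order sufficient condition, SQP with short steps and an elastic mode with a large enough fixed parameter is well defined, and its error after $k$ steps is $O(M^k/k!)$. The same bound holds for unmodified SQP sequences that converge to the point with a bounded complementarity multiplier. The factor $k!$ cannot be replaced by $(k!)^\gamma$ for any $\gamma>1$.

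If each bi-active pair also has a positive multiplier, unmodified SQP converges quadratically from nearby complementary points, and along every sequence that stays near the primal-dual solution. No bound on the complementarity multiplier is then needed.

**Keywords:** SQP, MPEC, MPCC, strict complementarity, elastic mode, rate of convergence.

**AMS-MSC2020:** 90C30, 90C33, 90C55, 49M37, 65K10.

## 1 Introduction

The subject of this paper is the MPEC

$$
\begin{array}{ll}\text{minimize}& f(z)\\ \text{subject to}& c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge0,\\ &0\le u\perp v\ge0,\end{array}\tag{1.1}
$$

with variables $z=(z_0,u,v)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^p$. It becomes a nonlinear program (NLP) when its last line is written as

$$
u\ge0,\qquad v\ge0,\qquad \varphi(z):=u^Tv\le0. \tag{1.2}
$$

Let $A(z)$ be the matrix with columns $A_i(z)=\nabla c_i(z)$, let $W(z,\lambda)=\nabla^2f(z)-\sum_i\lambda_i\nabla^2c_i(z)$, and let $J=\nabla^2\varphi$, so that $Jz=(0,v,u)$. Given estimates $\lambda$ and $\xi$ of the multipliers of $c$ and $\varphi$, the SQP method solves

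$$
(QP)\quad\left\{\begin{array}{ll}\underset{d}{\text{minimize}}& q(d):=\nabla f(z)^Td+\tfrac12d^T\big(W(z,\lambda)+\xi J\big)d\\ \text{subject to}& c_{\mathcal E}(z)+A_{\mathcal E}(z)^Td=0,\quad c_{\mathcal I}(z)+A_{\mathcal I}(z)^Td\ge0,\\ &u+d_u\ge0,\quad v+d_v\ge0,\\ &\ell(d):=\varphi(z)+(Jz)^Td\le0.\end{array}\right.
$$

It continues with $z^+=z+d$ and the multipliers $\lambda^+,\xi^+$ of $(QP)$. Together with the bound multipliers $\nu^+=(0,\nu_u^+,\nu_v^+)$, these satisfy

$$
\nabla f(z)+\big(W(z,\lambda)+\xi J\big)d-A(z)\lambda^++\xi^+Jz=\nu^+. \tag{1.3}
$$

For ordinary NLPs, Bonnans [2] proves quadratic convergence from uniqueness of the multiplier and a second order sufficient condition (SOSC). His theorem does not apply here, because the multipliers of (1.2) are never unique.

Fletcher, Leyffer, Ralph and Scholtes [5] nevertheless obtain quadratic convergence near a strongly stationary point. They assume the MPEC linear independence constraint qualification (MPEC-LICQ), an SOSC for the relaxed NLP, nonzero multipliers for all active components of $c$, a positive multiplier in every bi-active pair, and a QP solver that chooses a linearly independent basis. In addition, either some iterate must be complementary or all QPs must be consistent. Anitescu [1] builds on this analysis and removes the consistency assumption by an adaptive elastic mode. Under much weaker hypotheses, he also obtains linear convergence for an elastic method.

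Fast convergence without strict complementarity is known for methods that solve other subproblems. Examples are piecewise SQP [10], the active-set Newton method of Izmailov and Solodov [8], stabilized SQP [4], and the method with complementarity constrained subproblems recently analysed by Nurkanović [11]. One can also move $\varphi$ into the objective as an exact penalty [12]. These results do not describe a standard SQP solver that is given (1.2). For that iteration, with or without an elastic mode, we know of no superlinear convergence theorem that allows both multipliers of a bi-active pair to vanish.

We prove such a theorem and determine the worst-case rate. We assume strong stationarity, uniqueness of the MPEC multipliers, and an SOSC at the smallest multiplier $\xi^*$ of $\varphi$. All three follow from the hypotheses of [5]. As usual in local SQP theory, steps are taken from a fixed small ball.

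1. With an elastic mode of fixed parameter $R>\xi^*$, SQP is well defined near the primal-dual solution and its error is $O(M^k/k!)$ (Theorem 4.1). The same bound holds for unmodified sequences that converge to the solution with $\xi$ bounded (Corollary 4.1). Neither strict complementarity nor a condition on the QP basis is used.
2. No power $(k!)^\gamma$ with $\gamma>1$ can replace $k!$, even for strongly convex quadratic objectives (Theorem 5.1).
3. If every bi-active pair has a positive multiplier, unmodified SQP converges quadratically from nearby complementary points, and whenever its iterates stay near the primal-dual solution (Theorem 4.2). This gives the rate of [5] without MPEC-LICQ, strict complementarity for $c$, or the basis assumption.

The first result rests on one observation. Up to terms of second order, a step reduces the error by a factor proportional to the *decrease* of $\xi$ in that step, and consecutive decreases add up to at most $R$.

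Section 2 shows by example what happens when strict complementarity fails. Section 3 collects the optimality conditions. The convergence theorems are proved in Section 4, and the optimality of the rate in Section 5. Section 6 examines the remaining assumptions. It shows in particular that consistency of all QPs does not keep the iterates near the solution, even under the other hypotheses of [5].

Norms are Euclidean, $t_+=\max(t,0)$, and a star denotes evaluation at the solution. Iterates are written $z^{(k)},\lambda^{(k)},\nu^{(k)},\xi_k$. A point is *complementary* if $u,v\ge0$ and $\varphi(z)=0$.

## 2 Two motivating examples

Both examples satisfy MPEC-LICQ and the SOSC of [5]. Each has a bi-active pair whose two multipliers vanish.

### 2.1 Loss of quadratic convergence

If $f$ is quadratic and there are no constraints $c$, then (1.3) becomes

$$
\nabla f(z^+)+\xi Jz^+-\Delta\,Jz=\nu^+,\qquad \Delta:=\xi-\xi^+. \tag{2.1}
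$$

Take $p=2$ and $f=\frac12\|u\|^2+\frac12\|v\|^2$. Let $(u_1,v_1)=(\alpha,0)$ and $(u_2,v_2)=(\beta,\beta)$ with $\alpha,\beta>0$, and put $s=\beta^2/\alpha^2$. For $0<\xi<1$ the QP is strictly convex. By (2.1) and $\ell(d)=0$, its solution is

$$
(u_1^+,v_1^+)=(0,\Delta\alpha),\qquad u_2^+=v_2^+=\frac{\Delta\beta}{1+\xi},\qquad \Delta=\frac{s}{1+2s/(1+\xi)},
$$

provided that $\Delta\le\xi$. The new point has the same form, with $u_1$ and $v_1$ exchanged, $\alpha^+=\Delta\alpha$ and $s^+=s/(1+\xi)^2$.

Start with $s_0\le\xi_0^2/5$. Since $\Delta_k\le s_k$ and $\sum_ks_0(1+\xi_0/2)^{-2k}<\xi_0/2$, induction gives $\xi_k\ge\xi_0/2$ for all $k$. Hence $\Delta_k\to0$, and convergence is superlinear. However, $\Delta_k\ge4^{-k}s_0/2$, so that

$$
\alpha_k\ge\alpha_0(s_0/2)^k\,2^{-k(k-1)}.
$$

The sequence has no order of convergence greater than one.

### 2.2 An inconsistent QP after a complementary start

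Consider

$$
\begin{array}{ll}\text{minimize}& v_1-u_1+u_2^2+v_2^2+(u_2+v_2)(v_1-1)^3\\ \text{subject to}&1-1/v_1=0,\qquad 0\le u\perp v\ge0.\end{array}
$$

The solution is $u^*=0$, $v^*=(1,0)$, with $\lambda^*=\xi^*=1$. Put $w=v_1-1$. The linearized equation gives $w^+=-w^2$. With $\gamma(w)=-2w^3-3w^4$, the $u$-rows of (1.3) are

$$
\nu^+_{u,1}=-1+\xi(w^+-w)+\xi^+v_1,\qquad \nu^+_{u,2}=2u_2^++\gamma(w)+\xi v_2^++(\xi^+-\xi)v_2,
$$

and the $v_2$-row is analogous to the $u_2$-row.

Start at the complementary point $u=0$, $v=(1+\tau,0)$, with $\lambda=1$, $\xi_0=1/(1+\tau)$ and small $\tau>0$. Since $\gamma(\tau)<0$, the first step gives $u_1=0$ and $u_2=v_2=\beta>0$. An independent basis yields $\xi_1=1$.

In the second step $w=-\tau^2$, so $\gamma(w)>0$, and $\nu^+_{u,1}\ge0$ forces $\xi_2>1$. Hence $u_2^+=v_2^+=0$, and $\ell(d)=0$ gives $u_1^+=\beta^2/(1-\tau^2)>0$.

In the third QP, $\ell(d)=v_1u_1^++u_1(\tau^4-\tau^8)>0$ whenever the other constraints hold. This QP is inconsistent. Without strict complementarity, a safeguard is therefore needed even for complementary starting points arbitrarily close to the solution.

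## 3 Optimality conditions

The stationarity concepts below are those of Scheel and Scholtes [13]. Let $z^*$ be feasible in (1.1). After exchanging $u_j$ and $v_j$ where necessary, we may assume that $u^*=0$. Put

$$
\mathcal N=\{j: v_j^*>0\},\qquad \mathcal D=\{j:v_j^*=0\},\qquad \mathcal A=\{i\in\mathcal I:c_i^*=0\}.
$$

The pairs in $\mathcal D$ are *bi-active*. The subscript $\mathcal F$ selects the components that correspond to the free variables $(z_0,v_{\mathcal N})$.

**Definition 3.1** *A vector $\lambda$ is* admissible *if $\lambda_{\mathcal A}\ge0$ and $\lambda_{\mathcal I\setminus\mathcal A}=0$. An* MPEC multiplier *is a pair $(\lambda,\sigma)$ with $\lambda$ admissible, $\sigma=\nabla f^*-A^*\lambda$ and $\sigma_{\mathcal F}=0$. The point $z^*$ is* strongly stationary *if it has an MPEC multiplier $(\lambda^*,\sigma^*)$ with $\sigma^*_{u,j}\ge0$ and $\sigma^*_{v,j}\ge0$ for all $j\in\mathcal D$.*

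At such a point, the *basic multiplier* of [5] is

$$
\xi^*=\max\Big\{0,\ \max_{j\in\mathcal N}\frac{-\sigma^*_{u,j}}{v_j^*}\Big\},\qquad \nu^*=\sigma^*+\xi^*Jz^*\ge0. \tag{3.1}
$$

If $\xi^*>0$, then $\nu^*_{u,j}=0$ for some $j\in\mathcal N$.

The critical cone $S$ consists of the vectors $s$ with

$$
\begin{gathered}A_i^{*T}s=0\ \ (i\in\mathcal E\text{ or }\lambda_i^*>0),\qquad A_i^{*T}s\ge0\ \ (i\in\mathcal A),\\ s_{u,\mathcal N}=0,\qquad s_{u,\mathcal D}\ge0,\qquad s_{v,\mathcal D}\ge0,\qquad \sigma^{*T}s=0.\end{gathered}\tag{3.2}
$$

On $S$ we have $s^TJs=2s_{u,\mathcal D}^Ts_{v,\mathcal D}\ge0$. Positivity of $W^*+\xi J$ on $S\setminus\{0\}$ therefore becomes a weaker requirement as $\xi$ grows; compare [8, 12].

We shall use Hoffman's bound [7]: the distance from a point to a fixed nonempty polyhedron is at most a constant times the violation of its defining equations and inequalities.

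## 4 Local convergence of SQP methods

**Assumptions 4.1** *The following hold throughout this section.*

**[B1]** *$f$ and $c$ have Lipschitz continuous second derivatives near $z^*$.*

**[B2]** *$z^*$ is strongly stationary and has only one MPEC multiplier $(\lambda^*,\sigma^*)$.*

**[B3]** *$s^T(W^*+\xi^*J)s>0$ for all $s\in S\setminus\{0\}$, where $W^*=W(z^*,\lambda^*)$.*

The uniqueness in [B2] is the strict Mangasarian–Fromovitz condition of [13], and follows from MPEC-LICQ. The SOSC of [5] implies $s^TW^*s>0$ on $S\setminus\{0\}$, and hence [B3].

If $\xi^*=0$, put $\underline\xi=0$. Otherwise fix $\underline\xi\in[0,\xi^*)$ such that [B3] holds with $\underline\xi$ in place of $\xi^*$. This is possible by compactness. Under the SOSC of [5] we can always take $\underline\xi=0$.

The safeguard is the elastic mode [1, 6], applied to the single constraint $\ell(d)\le0$. For $R>\xi^*$, let $(QP_R)$ be the problem of minimizing $q(d)+R\,\ell(d)_+$ subject to the other constraints of $(QP)$.

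**Definition 4.1** *An* ordinary step *is a KKT point $(d,\lambda^+,\nu^+,\xi^+)$ of $(QP)$. An* $R$-step *is a KKT point of $(QP_R)$. That is, it satisfies (1.3), the feasibility, sign and complementary slackness conditions for the linearization of $c$ and for the bounds, and*

$$
0\le\xi^+\le R,\qquad \xi^+=0\ \text{ if }\ \ell(d)<0,\qquad \xi^+=R\ \text{ if }\ \ell(d)>0.
$$

*An $R$-step with $\ell(d)>0$ is* relaxed.

The $R$-steps that are not relaxed are exactly the ordinary steps with $\xi^+\le R$. A solver therefore takes $R$-steps if it turns to $(QP_R)$ only when $(QP)$ fails to deliver a short step with $\xi^+\le R$. All constraints of the subproblems are linear, so their local minimizers are KKT points.

### 4.1 Estimates for a single step

For a step from $(z,\lambda,\xi)$, write

$$
x=z-z^*,\qquad x^+=z^+-z^*,\qquad \mu=\lambda^+-\lambda^*,
$$
$$
e=\|x\|+\|\lambda-\lambda^*\|,\qquad e^+=\|x^+\|+\|\mu\|,\qquad \varepsilon=e\,(\|x\|+\|x^+\|).
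$$

The error $e$ does not involve $\xi$. The letter $C$ denotes constants that depend only on the problem, $\underline\xi$ and $R$.

We begin with two standard consequences of [B2].

**Lemma 4.1** *(a) Every admissible $\lambda$ satisfies $\|\lambda-\lambda^*\|\le C\|(A^*(\lambda-\lambda^*))_{\mathcal F}\|$.*

*(b) For $z$ near $z^*$ there is a $\hat d$ with $\|\hat d\|\le C\|x\|$ that is feasible in $(QP_R)$ and satisfies $u+\hat d_u=0$ and $v_{\mathcal D}+\hat d_{v,\mathcal D}=0$.*

**Proof.** By [B2], the polyhedron of admissible $\lambda$ with $(A^*(\lambda-\lambda^*))_{\mathcal F}=0$ is $\{\lambda^*\}$. Part (a) is Hoffman's bound.

In particular, no admissible $\lambda'\ne0$ has $(A^*\lambda')_{\mathcal F}=0$. Hence the $\mathcal F$-parts of the equality gradients are independent. By Motzkin's theorem there is also a vector $\bar p$ supported on $\mathcal F$ with $A_{\mathcal E}^{*T}\bar p=0$ and $A_{\mathcal A}^{*T}\bar p>0$.

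Choose $d'=O(\|x\|)$ with the prescribed $u$- and $v_{\mathcal D}$-components that solves the linearized equations. Let $p(z)$ be the projection of $\bar p$ onto the subspace of vectors supported on $\mathcal F$ and annihilated by $A_{\mathcal E}(z)^T$. Then $p(z)\to\bar p$ as $z\to z^*$, and $\hat d=d'+C\|x\|p(z)$ has the required properties for a large enough $C$. □

Next we expand the KKT conditions. Consider a step of either kind with $\|x\|$ and $\|d\|$ small. Constraints that are inactive at $z^*$ are inactive in the subproblem, so $\lambda^+$ is admissible and $\nu^+_{\mathcal F}=0$. By [B1] and (1.3),

$$
\gamma:=c(z)+A(z)^Td=c^*+A^{*T}x^++O(\varepsilon), \tag{4.1}
$$
$$
\nu^+=\sigma^*+W^*x^+-A^*\mu+\xi Jd+\xi^+Jz+r,\qquad \|r\|\le C(\varepsilon+\|x\|\|\mu\|). \tag{4.2}
$$

Apply Lemma 4.1(a) to the $\mathcal F$-rows of (4.2), and absorb the term $\|x\|\|\mu\|$. This gives

$$
\|\mu\|\le C(\|x^+\|+\varepsilon+\|h\|),\qquad h:=\xi u^+_{\mathcal N}+(\xi^+-\xi)u_{\mathcal N}. \tag{4.3}
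$$

The $u_j$-row of (4.2) is

$$
\nu^+_{u,j}=\sigma^*_{u,j}+\xi(v_j^+-v_j)+\xi^+v_j+O(e^++\varepsilon), \tag{4.4}
$$

and the same holds with $u$ and $v$ exchanged. The constants in (4.1)–(4.4) do not depend on $\xi$, $\xi^+$ or $R$. Finally,

$$
\ell(d)=v_{\mathcal N}^Tu^+_{\mathcal N}+u_{\mathcal N}^Td_{v,\mathcal N}+t-u_{\mathcal D}^Tv_{\mathcal D},\qquad t:=v_{\mathcal D}^Tu^+_{\mathcal D}+u_{\mathcal D}^Tv^+_{\mathcal D}. \tag{4.5}
$$

The next lemma is the main estimate. Its proof follows the usual stability argument for KKT systems [2, 9]. The additional ingredient is that $t\ge0$, so that an increase of $\xi$ does no harm on the bi-active pairs.

**Lemma 4.2** *Let $R>\xi^*$. There are $\delta>0$ and $C$ such that the following hold whenever $u,v\ge0$, $e\le\delta$ and $\|d\|\le\delta$.*

*(a) If $\xi\in[\underline\xi,R]$, then every $R$-step satisfies $\xi^+\in[\underline\xi,R]$ and*

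$$
e^+\le C\Big[\big(e+(\xi-\xi^+)_+\big)\|x\|+|\xi^+-\xi|\,\|u_{\mathcal N}\|\Big],\qquad \|u^+_{\mathcal N}\|\le C\|x\|^2. \tag{4.6}
$$

*If the step is relaxed, then $u^+_{\mathcal N}=0$.*

*(b) If $z$ is complementary and $\xi\ge\underline\xi$, then every ordinary step satisfies $e^+\le Ce\|x\|$, however large $\xi$ and $\xi^+$ may be.*

**Proof.** *Step 1: the components $u^+_{\mathcal N}$.* In case (a), (4.3) gives $e^+=O(\delta)$. Hence (4.4) becomes

$$
\nu^+_{u,j}=\nu^*_{u,j}+(\xi^+-\xi^*)v_j^*+O(\delta),\qquad j\in\mathcal N. \tag{4.7}
$$

If $\xi^*>0$, an index with $\nu^*_{u,j}=0$ shows that $\xi^+\ge\xi^*-C\delta\ge\underline\xi$. If $\xi^*=0$, this lower bound is trivial.

For a relaxed step, $\xi^+=R$ makes (4.7) positive, so $u^+_{\mathcal N}=0$. For any other $R$-step, (4.5) and $t\ge0$ give

$$
v_{\mathcal N}^Tu^+_{\mathcal N}\le\|x\|\|d\|+\|x\|^2.
$$

Either way $\|u^+_{\mathcal N}\|\le C\|x\|(\|x\|+\|x^+\|)\le C\varepsilon$.

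In case (b), $u_{\mathcal N}=0$ and $u_{\mathcal D}^Tv_{\mathcal D}=0$. Then (4.5) gives $u^+_{\mathcal N}=0$ and $t=0$, and so $h=0$.

*Step 2: an upper bound on the curvature.* Let $s$ be $x^+$ with its $u_{\mathcal N}$-components set to zero. Put

$$
\beta=\varepsilon+(\xi-\xi^+)_+\|x\|+|\xi^+-\xi|\,\|u_{\mathcal N}\|\ \ \text{in case (a)},\qquad \beta=\varepsilon\ \ \text{in case (b)}.
$$

Step 1, (4.2), (4.3) and $0\le t\le\|x\|\|s\|$ show that in both cases

$$
\|x^+-s\|+\|h\|+\|r\|\le C\beta,\qquad \|\mu\|\le C(\|s\|+\beta),\qquad (\xi-\xi^+)t\le\beta\|s\|. \tag{4.8}
$$

Take the inner product of (4.2) with $s$. Complementary slackness gives $s^T\nu^+=0$. Since $\mu^Tc^*=0$ and $\lambda^{+T}\gamma=0$, (4.1) gives

$$
-\mu^TA^{*T}s=\lambda^{*T}\gamma+O(\|\mu\|\beta).
$$

Direct calculation gives

$$
s^T(\xi Jd+\xi^+Jz)=\xi\,s^TJs+(\xi^+-\xi)t+s_{v,\mathcal N}^Th.
$$

Let $\rho=\lambda^{*T}\gamma+\sigma^{*T}s$. This is a sum of nonnegative terms, and $\rho=O(\delta)$. Since $s^TJs=2u_{\mathcal D}^{+T}v^+_{\mathcal D}\ge0$ and $\xi\ge\underline\xi$, (4.8) yields

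$$
\rho+s^T(W^*+\underline\xi J)s\le C\beta(\|s\|+\beta). \tag{4.9}
$$

*Step 3: a lower bound on the curvature.* By (4.1), $s$ violates (3.2) by at most $C(\rho+\beta)$. Hoffman's bound gives $\operatorname{dist}(s,S)\le C(\rho+\beta)$. Split $s$ into its projection onto $S$ and a remainder. The choice of $\underline\xi$ and Young's inequality give a constant $\alpha>0$ with

$$
s^T(W^*+\underline\xi J)s\ge\alpha\|s\|^2-C(\rho^2+\beta^2).
$$

For small $\delta$ we have $C\rho^2\le\rho$. Then (4.9) implies $\alpha\|s\|^2\le C\beta(\|s\|+\beta)$, so $\|s\|\le C\beta$. By (4.8), $e^+\le C\beta$.

The term $e\|x^+\|$ in $\beta$ can be absorbed on the left. This proves (b) and the first inequality of (4.6). In particular $\|x^+\|\le C\|x\|$, and the second inequality follows from Step 1. □

It remains to show that short steps exist.

**Lemma 4.3** *If $\delta$ in Lemma 4.2 is small enough, there is a $\delta_1\in(0,\delta]$ with the following property. If $u,v\ge0$, $e\le\delta_1$ and $\xi\in[\underline\xi,R]$, then $(QP_R)$ has a local minimizer with $\|d\|<\delta$. If $z$ is also complementary, then so does $(QP)$.*

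**Proof.** At $(z^*,\lambda^*)$, the objective of $(QP_R)$ on its feasible set is

$$
m_\xi(d)=\lambda^{*T}A^{*T}d+(\sigma^*+RJz^*)^Td+\tfrac12d^T(W^*+\xi J)d.
$$

Its linear part is nonnegative on the tangent cone of that set at $0$. Since $\sigma^*_{u,j}+Rv_j^*>0$ for $j\in\mathcal N$, it vanishes there exactly on $S$.

We claim that, for small $\delta$, $m_\xi(d)>0$ for all feasible $d$ with $0<\|d\|\le\delta$ and all $\xi\in[\underline\xi,R]$. Otherwise we can normalize a sequence of counterexamples $d\to0$ and pass to a limit. This gives a unit vector $s\in S$ and a $\xi\ge\underline\xi$ with $s^T(W^*+\xi J)s\le0$, a contradiction.

Now minimize the objective of $(QP_R)$ over its feasible points with $\|d\|\le\delta$. By Lemma 4.1(b), this set is nonempty and the minimum is at most $o(1)$ as $e\to0$. If minimizers with $\|d\|=\delta$ occurred for arbitrarily small $e$, a limit of them would contradict the claim. So the minimizers are interior to the ball.

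If $z$ is complementary, then $\ell(\hat d)=0$, so $\hat d$ is feasible in $(QP)$. The two objectives agree on the feasible set of $(QP)$, and the same argument applies. □

### 4.2 Local convergence without strict complementarity

Write $e_k=\|z^{(k)}-z^*\|+\|\lambda^{(k)}-\lambda^*\|$.

**Theorem 4.1** *Let [B1]–[B3] hold and let $R>\xi^*$. There are $\delta,\delta_0,M>0$ with the following property. Start from $u^{(0)},v^{(0)}\ge0$, $e_0\le\delta_0$ and $\xi_0\in[\underline\xi,R]$, and take $R$-steps with $\|d\|\le\delta$. Such a step exists at every iteration, and every sequence obtained in this way satisfies*

$$
e_k\le\frac{M^k}{k!}\,e_0,\qquad k\ge0. \tag{4.10}
$$

*In particular, $(z^{(k)},\lambda^{(k)})$ converges R-superlinearly. If $\xi_{k+1}-\xi_k\to0$, then both this sequence and $z^{(k)}$ converge Q-superlinearly.*

**Proof.** Put $\Delta_k=(\xi_k-\xi_{k+1})_+$. As long as the errors do not exceed $\delta_1$, Lemmas 4.2 and 4.3 apply and keep $\xi_k$ in $[\underline\xi,R]$. By (4.6), $e_l\le Ce_{l-1}$ and $\|u^{(l)}_{\mathcal N}\|\le Ce_{l-1}^2$. Using (4.6) once more, we find $C_1\ge1$ with

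$$
e_1\le C_1e_0,\qquad e_{l+1}\le C_1\Delta_le_l+C_1e_{l-1}^2\quad(l\ge1). \tag{4.11}
$$

Consider $m$ consecutive numbers $\Delta_l$. Either one of them is zero, or they are all positive and their sum telescopes to at most $R$. By the arithmetic–geometric mean inequality, their product is at most $(R/m)^m\le R^m/m!$. With $b=C_1R$, repeated use of (4.11) therefore gives

$$
e_k\le C_1e_0\frac{b^{k-1}}{(k-1)!}+C_1\sum_{l=0}^{k-2}e_l^2\,\frac{b^{k-2-l}}{(k-2-l)!}. \tag{4.12}
$$

Set $M=4C_1(1+b)$ and $\delta_0=\min\{\delta_1\exp(-M),\exp(-M^2)\}$. Suppose that (4.10) holds for all indices $l<k$. Then $e_l\le\delta_0\exp(M)\le\delta_1$, so the first $k$ steps exist and (4.12) is valid. Moreover,

$$
e_l^2\le\frac{e_0^2}{l!}\cdot\frac{M^{2l}}{l!}\le\frac{e_0^2\exp(M^2)}{l!}\le\frac{e_0}{l!}.
$$

Insert this in (4.12) and apply the binomial theorem:

$$
e_k\le C_1e_0\,\frac{kb^{k-1}+k(k-1)(1+b)^{k-2}}{k!}\le C_1e_0\,\frac{k^2(1+b)^k}{k!}\le\frac{M^k}{k!}\,e_0.
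$$

This completes the induction. The last assertion follows from (4.6), which gives

$$
e_{k+1}\le C\big(e_k+|\xi_{k+1}-\xi_k|\big)\|z^{(k)}-z^*\|.\qquad\square
$$

An error below $\tau$ is thus reached in $O(\log(1/\tau)/\log\log(1/\tau))$ iterations. For the unmodified method we obtain the following result.

**Corollary 4.1** *Let [B1]–[B3] hold. If a sequence of ordinary steps has $z^{(k)}\to z^*$ and $\sup_k\xi_k<\infty$, then $e_k=O(M^k/k!)$ for some $M$.*

**Proof.** The steps are $R$-steps for large $R$. By (4.3),

$$
\|\lambda^{(k+1)}-\lambda^*\|\le o(1)\big(1+\|\lambda^{(k)}-\lambda^*\|\big),
$$

so $\lambda^{(k)}\to\lambda^*$. Equation (4.7) needs only $\xi,\xi^+\in[0,R]$, and shows that $\xi_k\ge\underline\xi$ for large $k$. Apply Theorem 4.1 from a late iterate, and enlarge $M$ to allow for the shift of index. □

### 4.3 Quadratic convergence of the unmodified method

Call a variable $u_j$ or $v_j$ with $j\in\mathcal D$ *strictly active* if its component of $\sigma^*$ is positive. In this subsection we add

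**[B4]** *Every bi-active pair contains a strictly active variable.*

Then $s^TJs=0$ on $S$, so we take $\underline\xi=0$. No bound on $\xi_k$ is assumed. Lemmas 4.2 and 4.3 are used with $R=R_0:=2\xi^*+3$.

The division into complementary and non-complementary iterates follows [5].

**Lemma 4.4** *Let $z$ be complementary, $e$ sufficiently small and $\xi\ge0$ arbitrary. Then $(QP)$ has a local minimizer with $\|d\|<\delta$. After any ordinary step with $\|d\|\le\delta$, the components $u^+_{\mathcal N}$ and all strictly active variables are zero. In particular, $z^+$ is complementary.*

**Proof.** Here $\ell(d)=v^Tu^++u^Tv^+$. On the feasible set of $(QP)$ we therefore have $\ell(d)=0$, and $v_j>0$ implies $u_j^+=0$. This covers $j\in\mathcal N$, and every strictly active $u_j$ with $v_j>0$.

If $u_j$ is strictly active and $v_j=0$, then (4.4) and Lemma 4.2(b) give

$$
\nu^+_{u,j}=\sigma^*_{u,j}+\xi v_j^++O(e)>0,
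$$

so again $u_j^+=0$. Strictly active variables $v_j$ are treated in the same way.

For $\xi=0$, Lemma 4.3 provides a local minimizer, and we have just shown that it leads to a complementary point. On the feasible set, $\frac12d^TJd=\varphi(z+d)-\ell(d)=\varphi(z+d)\ge0$, with equality at this minimizer. It is therefore a local minimizer for every $\xi\ge0$. □

Call an ordinary step *tight* if $\xi^+=0$, or if $\nu^+$ vanishes for some $u_j$ with $j\in\mathcal N$, or if $\nu^+$ vanishes for some strictly active variable. Let

$$
E_k=e_k+|\xi_k-\xi^*|+\|\nu^{(k)}-\nu^*\|.
$$

**Lemma 4.5** *There are $\delta_2>0$ and $C$ with the following property. If an infinite sequence of ordinary steps has $e_k\le\delta_2$ for all $k$, and all but finitely many steps are tight, then*

$$
E_{k+1}\le CE_k\|z^{(k)}-z^*\|\quad\text{for all large }k. \tag{4.13}
$$

**Proof.** We first bound $\xi_k$. Suppose that $\nu^+_{u,j}=0$ for a strictly active $u_j$. Then (4.4) gives $(\xi-\xi^+)v_j\ge\sigma^*_{u,j}/2$. Since $0\le v_j\le\delta_2$, for small $\delta_2$ this implies

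$$
\xi^+\le\xi-R_0-1. \tag{4.14}
$$

The same holds for a strictly active $v_j$. If instead $\nu^+_{u,j}=0$ with $j\in\mathcal N$, then (4.4) and (3.1) give

$$
\xi^+\le\xi^*+C\delta_2(1+\xi)\le\xi^*+1+\xi/2.
$$

Every tight step thus satisfies $\xi^+\le\max\{R_0,\xi-\frac12\}$, and so $\xi_k\le R_0$ for all large $k$. From then on, (4.14) is impossible and Lemma 4.2(a) applies, provided that $2\delta_2\le\delta$.

For these steps, (4.2) can be written as

$$
\nu^+=\nu^*+(\xi^+-\xi^*)Jz+O(\theta),\qquad \theta=e^++(e+|\xi-\xi^*|)\|x\|.
$$

Tightness now means that $\xi^+=0$ or that $\nu^+_{u,j}=0$ for some $j\in\mathcal N$. In both cases $\xi^+\le\xi^*+C\theta$. Conversely, $\xi^+\ge\xi^*-C\theta$. This is trivial if $\xi^*=0$, and otherwise follows from a row $j\in\mathcal N$ with $\nu^*_{u,j}=0$.

Hence $E^+\le C\theta$, and (4.6) gives $E^+\le C(E+E^+)\|x\|$. Absorbing $E^+\|x\|$ proves (4.13). □

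**Theorem 4.2** *Let [B1]–[B4] hold. There are $\delta,\delta_2,C>0$ such that the following hold.*

*(a) Let $z^{(0)}$ be complementary, $e_0\le\delta_2$ and $\xi_0\ge0$ arbitrary. Then an ordinary step with $\|d\|\le\delta$ exists at every iteration. Every sequence of such steps remains complementary and satisfies*

$$
e_{k+1}\le Ce_k\|z^{(k)}-z^*\|\le e_k/2.
$$

*Thus $(z^{(k)},\lambda^{(k)})$ converges Q-quadratically and $z^{(k)}$ converges Q-superlinearly.*

*(b) Consider any infinite sequence of ordinary steps with $e_k\le\delta_2$ for all $k$. If some iterate is complementary, then (a) applies from that iterate on. If none is, then (4.13) holds, so that $(z^{(k)},\lambda^{(k)},\nu^{(k)},\xi_k)$ converges Q-quadratically to $(z^*,\lambda^*,\nu^*,\xi^*)$ and $z^{(k)}$ converges Q-superlinearly. Estimate (4.13) also holds in the first case if, in every QP, the constraints with nonzero multipliers have independent normals.*

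*(c) If $\delta_0$ is small enough, a sequence as in Theorem 4.1 contains at most one relaxed step, and (b) applies to its tail.*

**Proof.** Reduce $\delta_2$ so that Lemma 4.4 applies and $C\delta_2\le\frac12$. Part (a) follows by induction from Lemmas 4.2(b) and 4.4.

For (b), suppose that $z^+$ is not complementary. Then both bound multipliers of some pair vanish, and the step is tight by [B4]. Lemma 4.5 therefore covers sequences with no complementary iterate.

Now suppose that some iterate is complementary. At every later iterate, $u_{\mathcal N}$ and the strictly active variables vanish. By [B4], $Jz$ is then a linear combination of the normals of their bounds. A step that is not tight has positive multipliers for all these bounds and for $\ell(d)\le0$, which violates independence. So Lemma 4.5 applies again.

For (c), (4.4) and $\xi,\xi^+\le R$ show that all strictly active variables vanish at $z^{(k)}$ for $k\ge1$. After a relaxed step we also have $u_{\mathcal N}=0$. For the next step, (4.5) reduces to $\ell(d)=v_{\mathcal N}^Tu^+_{\mathcal N}$. If this step were relaxed, Lemma 4.2(a) would give $u^+_{\mathcal N}=0$ and hence $\ell(d)=0$, a contradiction. It is therefore ordinary, with $u^+_{\mathcal N}=0$, and the argument repeats. □

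### 4.4 Discussion of the proofs

The term $(\xi-\xi^+)_+\|x\|$ in (4.6) comes from the part $\xi J$ of the Hessian. It is suggested in [5, Section 5.3] that this part could be omitted. Without [B4], omitting it improves the worst-case rate.

**Corollary 4.2** *Let [B1] and [B2] hold, let $s^TW^*s>0$ on $S\setminus\{0\}$, and let $R>\xi^*$. Suppose that every subproblem is formed with $\xi=0$. If $u^{(0)},v^{(0)}\ge0$ and $e_0$ is small, then $R$-steps with $\|d\|\le\delta$ exist at every iteration, and any sequence of them satisfies $e_k\to0$ and $e_{k+2}\le Ce_k^2$.*

**Proof.** Take $\underline\xi=0$. Then (4.6) gives $e_{k+1}\le C(e_k^2+\|u^{(k)}_{\mathcal N}\|)\le Ce_k$ and $\|u_{\mathcal N}^{(k+1)}\|\le Ce_k^2$. Hence $e_{k+2}\le Ce_k^2$. For small $e_0$, these bounds keep all errors below $\delta_1$ and drive them to zero. □

## 5 Optimality of the factorial rate

This section shows that the power of $k!$ in Theorem 4.1 and Corollary 4.1 cannot be raised.

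**Theorem 5.1** *For every even $m\ge4$ there is an MPEC with a strongly convex quadratic objective, no constraints $c$, $3m/2$ complementarity pairs and solution $z^*=0$, which satisfies [B1]–[B3] with $\xi^*=0$ and has the following property. There are starting points $(z^{(0)},\xi_0)$ arbitrarily close to $(0,0)$ for which all QPs are consistent and strictly convex, all QP multipliers are unique, $\xi_k$ decreases to $0$, and*

$$
\log\|z^{(k)}\|=-\Big(\frac{m-1}{m-2}+o(1)\Big)\,k\log k .
$$

The construction makes the decrease $\Delta$ proportional to $\xi^{m-1}$ along an invariant curve of the iteration. Notation introduced in this section is local to it.

### 5.1 The problem and its SQP steps

The variables are $w,a,b\in\mathbb R^m$. The complementarity pairs are $(w_i,w_{m+1-i})$ for $i\le m/2$ and $(a_i,b_i)$ for $i\le m$. Let $P$ and $Q$ be the $m\times m$ zero–one matrices with ones where $i+j=m+1$ and $i+j=m+2$, respectively. Then $\varphi=\frac12w^TPw+a^Tb$.

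Let $G=\operatorname{diag}(6m,6,\dots,6)$ and $L=G^{1/2}U$, where $U$ is orthogonal with a positive first row. Define

$$
K=\begin{bmatrix}P&0\\0&I\end{bmatrix},\qquad \hat P=\begin{bmatrix}P&0\\0&0\end{bmatrix},\qquad H=K+\begin{bmatrix}G-Q&-L\\-L^T&I\end{bmatrix}.
$$

The Schur complements of the lower right blocks in $H$ and $H+K$ are

$$
P-Q+\tfrac12G\succeq I\qquad\text{and}\qquad 2P-Q+\tfrac23G\succeq I. \tag{5.1}
$$

Both matrices are therefore positive definite. With $y=a+b$ and $X=(w,y)$, put

$$
f=\tfrac12X^THX-\epsilon\,a^Tb.
$$

Since $4a^Tb=\|a+b\|^2-\|a-b\|^2$, the function $f$ is strongly convex for a small fixed $\epsilon\in(0,\frac12)$. Assumptions [B1]–[B3] hold at the origin, and $(QP)$ is strictly convex for small $\xi$.

**Lemma 5.1** *Let $X>0$, let $a=0$ or $b=0$, and let $\xi>0$ be small. Define*

$$
\Delta=\frac{\frac12w^TPw}{X^TK(H+\xi\hat P)^{-1}KX},\qquad X^+=\Delta\,(H+\xi\hat P)^{-1}KX. \tag{5.2}
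$$

*Suppose that $0<\Delta<\xi$, $X^+>0$ and $y^+\le2\Delta y$. Then the solution of $(QP)$ is given by $X^+$, with the roles of $a$ and $b$ exchanged. Its multipliers are unique, and $\xi^+=\xi-\Delta$.*

**Proof.** By symmetry let $(a,b)=(y,0)$, and put $(a^+,b^+)=(0,y^+)$. Then $\ell(d)=X^TKX^+-\frac12w^TPw=0$. By (5.2), the $w$- and $b$-rows of (2.1) hold with zero bound multipliers. The $a$-rows give the multipliers $\Delta y+(\xi-\epsilon)y^+>0$. The KKT conditions therefore hold. The active normals are those of the bounds on $a$, together with $Jz$. They are independent because $Pw\ne0$. □

### 5.2 An invariant curve

Let $\mathbf e_i$ denote the unit vectors of $\mathbb R^m$, and put

$$
X_0=(\mathbf e_1,L^T\mathbf e_1),\qquad X_1=(\mathbf e_2,L^T\mathbf e_2),\qquad h=\hat PX_0=(\mathbf e_m,0).
$$

Direct calculation shows that $X_0$ spans the kernel of $H-K$, and that

$$
(H-K)X_1=-h,\qquad h^TX_0=h^TX_1=X_0^THX_1=0,\qquad X_0^THX_0=6m. \tag{5.3}
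$$

The number $\Delta$ does not change when $X$ is scaled. Hence

$$
T:(X,\xi)\mapsto\big((H+\xi\hat P)^{-1}KX,\ \xi-\Delta\big)
$$

defines an analytic map near $(X_0,0)$ when $X$ is taken up to a positive factor. The point $(X_0,0)$ is fixed.

We use the centre manifold theorem [14] in the following form. Suppose that the derivative of a smooth local diffeomorphism at a fixed point has the algebraically simple eigenvalue $1$ and no other eigenvalue of modulus one. Then a locally invariant $C^1$ curve passes through the fixed point, tangent to the corresponding eigenvector.

**Lemma 5.2** *The map $T$ has a locally invariant $C^1$ curve $(X(\xi),\xi)$ with $w_1(\xi)=1$, $X(0)=X_0$ and $X'(0)=X_1$.*

**Proof.** Use the coordinates $X=X_0+Y$ with $X_0^THY=0$. The derivative of $T$ is

$$
(Y,\xi)\mapsto\Big(H^{-1}(KY-\xi h),\ \xi-\frac{h^TY}{6m}\Big).
$$

It is self-adjoint for the inner product $Y^THY'+6m\,\xi\xi'$, so it is diagonalizable with real eigenvalues. An eigenvector with eigenvalue $\omega$ satisfies

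$$
(\omega H-K)Y=-\xi h,\qquad 6m(1-\omega)\xi=h^TY.
$$

If $\omega=0$, then $Y=\xi(\mathbf e_1,0)$ and $h^TY=0$, so $\xi=0$ and $Y=0$. If $\omega=-1$, then $12m\xi=\xi\,h^T(H+K)^{-1}h$. By (5.1) the last factor is at most $1$, so again $\xi=0$ and $Y=0$. Neither $0$ nor $-1$ is therefore an eigenvalue.

For $\omega=1$, (5.3) shows that the eigenspace is spanned by $(X_1,1)$. The centre manifold theorem gives the curve. Rescaling to $w_1=1$ does not change its tangent, because the first component of $X_1$ is zero. □

**Lemma 5.3** *On this curve, $X(\xi)>0$ for small $\xi>0$, and as $\xi\downarrow0$*

$$
\Delta=\Big(\frac{m}{12(m+1)}+o(1)\Big)\xi^{m-1}. \tag{5.4}
$$

**Proof.** Let $\tilde X=(\tilde w,\tilde y)=X(\xi-\Delta)$. Invariance means that

$$
g\,(H+\xi\hat P)\tilde X=KX(\xi) \tag{5.5}
$$

for a scalar $g=1+o(1)$. Since the curve is $C^1$,

$$
X(\xi)=\tilde X+\Delta X_1+o(|\Delta|). \tag{5.6}
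$$

With $\eta=1/g-1$, it follows that

$$
(H-K+\xi\hat P)\tilde X=\eta K\tilde X+\Delta KX_1+o(|\Delta|).
$$

Multiplying on the left by $[\,I\ \ L\,]$ eliminates $\tilde y$ from the left-hand side:

$$
(\xi P-Q)\tilde w=\eta\,(6m\,\mathbf e_1+\mathbf e_m)+\Delta\,(6\mathbf e_2+\mathbf e_{m-1})+o(|\eta|+|\Delta|).
$$

For $2\le j\le m$, row $m+2-j$ reads $\tilde w_j=\xi\tilde w_{j-1}+O(|\eta|+|\Delta|)$. Since $\tilde w_1=1$, we get $\tilde w_j=\xi^{j-1}+O(|\eta|+|\Delta|)$. The first two rows read

$$
\xi\tilde w_m=6m\eta+o(|\eta|+|\Delta|),\qquad \tilde w_m=\xi\tilde w_{m-1}-6\Delta+o(|\eta|+|\Delta|),
$$

where we have used $m\ge4$. The first gives $\eta=O(\xi^m)+o(|\Delta|)$. Together with (5.6), this yields

$$
\begin{aligned}w_j(\xi)&=\xi^{j-1}+O(|\Delta|+\xi^m),\qquad 2\le j<m,\\ w_m(\xi)&=\xi^{m-1}-6\Delta+o(|\Delta|)+O(\xi^m).\end{aligned}\tag{5.7}
$$

The denominator in (5.2) tends to $6m$. Hence

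$$
(6m+o(1))\Delta=\sum_{j=1}^{m/2}w_jw_{m+1-j}=\frac m2\,\xi^{m-1}-6\Delta+o(|\Delta|)+O(\xi^m),
$$

which proves (5.4).

Substituting in (5.7) gives $w_j\sim\xi^{j-1}$ for $j<m$ and $w_m\sim\frac{m+2}{2(m+1)}\xi^{m-1}$. Finally, $y(\xi)\to L^T\mathbf e_1>0$. □

**Proof of Theorem 5.1.** Take a small $\xi_0>0$, and start from any small positive multiple of $X(\xi_0)$ with $b=0$. For the input $X(\xi)$, equations (5.2) and (5.5) give $X^+=\Delta g\tilde X$. By Lemma 5.3, we have $0<\Delta<\xi$, $X^+>0$, and $y_i^+=(1+o(1))\Delta y_i$ for each $i$.

Lemma 5.1 therefore applies at every iteration. Each iterate is a positive multiple of $X(\xi_k)$, and $\xi_k$ decreases to $0$. By (5.4), the difference $\xi_{k+1}^{2-m}-\xi_k^{2-m}$ has a positive finite limit. Consequently, for some $\kappa>0$,

$$
\frac{\|z^{(k+1)}\|}{\|z^{(k)}\|}\sim\Delta_k\sim\kappa\,k^{-(m-1)/(m-2)}.
$$

Taking logarithms and summing completes the proof. □

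These steps are $R$-steps for every $R\ge\xi_0$. Given $\gamma>1$, choose $m$ with $(m-1)/(m-2)<\gamma$. The resulting sequence satisfies no bound of the form $O(M^k/(k!)^\gamma)$.

## 6 Discussion of assumptions

The table lists the examples of this paper. All of them satisfy [B1] and [B2], and all concern unmodified SQP.

| Section | [B3] | [B4] | Behaviour |
|---|---|---|---|
| 2.1 | yes | no | superlinear convergence of order one |
| 2.2 | yes | no | inconsistent QP after a complementary start |
| 5 | yes | no | error $(k!)^{-(m-1)/(m-2)+o(1)}$ |
| 6.1 | yes | yes | all QPs consistent, but the iterates leave $z^*$ |
| 6.2 | no | no | linear convergence with constant $\xi_k$ |

### 6.1 Consistent QPs need not give short steps

Theorem 4.2(b) assumes that the iterates stay near the solution, whereas [5, Section 5.2] assumes that all QPs are consistent. Consistency is not enough to give convergence to $z^*$ from nearby points. Consider

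$$
\text{minimize }\ F(y)+u+v\qquad\text{subject to }\ v-1-G(y)=0,\quad 0\le u\perp v\ge0.
$$

Here $F$ and $G$ are smooth, with $F(y)=G(y)=y^2$ for $y\ge-\frac14$, and $F(y)=(y+1)^2$, $G(y)=0$ for $y\le-\frac12$. At $z^*=(y,u,v)=(0,0,1)$ we have $\lambda^*=1$ and $\xi^*=0$. MPEC-LICQ, the SOSC of [5] and strict complementarity all hold.

Start from $(\tau,\tau,1-2\tau-\tau^2)$ with the exact multipliers and small $\tau>0$. The linearized equation is $d_v=2\tau(1+y^+)$. The constraint $\ell(d)=vu^++\tau d_v\le0$ then forces $y^+\le-1$. Up to a constant, the QP objective is $2(y^+)^2+u^+$, so its solution has $y^+=-1$ and $u^+=0$. The three active normals are independent.

The next step reaches the different local minimizer $(-1,0,1)$, where the method stays. Every QP is consistent. The first one has $\xi_1=2/\tau^2$, so the bound $\xi^+\le R$ detects the long step.

### 6.2 The second order condition

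The piecewise SOSC requires $s^TW^*s>0$ only for those $s\in S\setminus\{0\}$ with $s^TJs=0$. The example `ralph2` of [5] shows that this is too weak for fast convergence of SQP. The next result extends that example to all quadratic problems that satisfy [B2] and the piecewise SOSC, and in which the inequality of [B3] is strictly reversed for some direction. The halving of the error is the familiar behaviour at a critical multiplier [9].

**Proposition 6.1** *Let $f$ be quadratic and $c$ affine, and let [B2] and the piecewise SOSC hold. Suppose that $s^T(W^*+\xi^*J)s<0$ for some $s\in S$. Then there are $\bar\xi>\xi^*$ and $\bar s\ne0$ such that, for every small $\tau>0$, the sequence*

$$
z^{(k)}=z^*+2^{-k}\tau\bar s,\qquad \xi_k=\bar\xi
$$

*is generated by ordinary steps that are local minimizers of their QPs.*

**Proof.** By compactness and the piecewise SOSC, $W^*+\xi J$ is positive on $S\setminus\{0\}$ for large $\xi$. Let $\bar\xi>\xi^*$ be the smallest value for which it is nonnegative on $S$. By minimality, $\bar s^T(W^*+\bar\xi J)\bar s=0$ for some $\bar s\in S\setminus\{0\}$.

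Consider $\Phi=f+\bar\xi\varphi$ on the polyhedron defined by $c$ and $u,v\ge0$. The point $z^*$ is a KKT point with critical cone $S$. A KKT point of a quadratic program is a local minimizer if and only if the Hessian is nonnegative on the critical cone [3]. Thus $z^*$ is a local minimizer of $\Phi$. For small $\tau$, the points $z^*+\tau\bar s$ lie in the polyhedron and have the same value, so they are local minimizers too.

At $z=z^*+\tau\bar s$ with $\xi=\bar\xi$, we have

$$
q(d)+\bar\xi\,\ell(d)=\Phi(z+d)-f(z).
$$

The step $d=-\tau\bar s/2$ locally minimizes this function subject to the constraints other than $\ell(d)\le0$. It also satisfies $\ell(d)=0$, because $\bar s^TJz^*=0$. It is therefore a local minimizer of $(QP)$ with multiplier $\xi^+=\bar\xi$. □

## 7 Conclusions and future work

Under unique MPEC multipliers and an SOSC at the basic multiplier, strict complementarity is not needed for local superlinear convergence of SQP to a strongly stationary point. It suffices to bound the complementarity multiplier by an elastic mode. The error is then $O(M^k/k!)$, and the power of $k!$ is optimal over this class. If each bi-active pair has a positive multiplier, convergence is quadratic and at most one step is relaxed.

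Several questions remain open. Without [B4], we have no rate for unmodified sequences with unbounded $\xi_k$, and we have proved Q-superlinear convergence only when $\xi_{k+1}-\xi_k\to0$. The slow sequences of Sections 2.1 and 5 start from special points, so typical behaviour may be faster. Finally, the proof of Theorem 4.1 uses the fact that $\xi$ is a scalar, and it does not cover the componentwise formulation $u_jv_j\le0$.

## References

[1] Anitescu, M. On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 15(4):1203–1236, 2005.

[2] Bonnans, J.F. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Applied Mathematics and Optimization*, 29:161–186, 1994.

[3] Contesse, L. Une caractérisation complète des minima locaux en programmation quadratique. *Numerische Mathematik*, 34:315–332, 1980.

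[4] Fernández, D. and Solodov, M. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. *Mathematical Programming*, 125:47–73, 2010.

[5] Fletcher, R., Leyffer, S., Ralph, D. and Scholtes, S. Local convergence of SQP methods for mathematical programs with equilibrium constraints. Numerical Analysis Report NA/209, University of Dundee, May 2002. Revised version in *SIAM Journal on Optimization*, 17(1):259–286, 2006. Assumptions and section numbers are quoted from the report.

[6] Gill, P.E., Murray, W. and Saunders, M.A. SNOPT: An SQP algorithm for large-scale constrained optimization. *SIAM Journal on Optimization*, 12(4):979–1006, 2002.

[7] Hoffman, A.J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[8] Izmailov, A.F. and Solodov, M.V. An active-set Newton method for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 19(3):1003–1027, 2008.

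[9] Izmailov, A.F. and Solodov, M.V. *Newton-Type Methods for Optimization and Variational Problems.* Springer, 2014.

[10] Luo, Z.-Q., Pang, J.-S. and Ralph, D. *Mathematical Programs with Equilibrium Constraints.* Cambridge University Press, 1996.

[11] Nurkanović, A. Local convergence results for sequential quadratic programming with complementarity constraints. arXiv:2604.18192, 2026.

[12] Ralph, D. and Wright, S.J. Some properties of regularization and penalization schemes for MPECs. *Optimization Methods and Software*, 19(5):527–556, 2004.

[13] Scheel, H. and Scholtes, S. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25:1–22, 2000.

[14] Shub, M. *Global Stability of Dynamical Systems.* Springer, 1987.
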